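\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qpub}{\mathcal{Q}^{\mathrm{pub}}}
\newcommand{\Qpriv}{\mathcal{Q}^{\mathrm{priv}}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\pf}{\medskip\noindent{\bf Proof.} }
\newcommand{\done}{$~\blacksquare$\medskip}

\begin{document}

\begin{center}
{\bf \Large Private Talk and Supermajorities\\[3pt] in a Polarized Legislature}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip\bigskip
ABSTRACT
\end{center}

\noindent Can an interest group with neither money nor expertise exploit polarization between parties? We let the group in the model of Das Chaudhury, Leister and Rai (2023) send private messages that carry no information about the bill, and study its preferred equilibrium. Suppose ties are friendly within each of two parties and hostile across them, and each legislator's non-social motives are at most a fraction $\xi<1$ of the total weight of her ties. Then a message scheme that does not depend on the network delivers $\lfloor 2n/(3+\xi)\rfloor$ of the $n$ votes with certainty, or the larger party's seats if that is more. This guarantee is best possible. In large legislatures where animosity dominates all other motives and neither party holds two-thirds of the seats, private talk thus secures almost two-thirds of the vote, while public lobbying obtains only the larger party's share. We also find the exact level of affective polarization above which talk has value for some bills, show that a one-dimensional signal maximizes the expected vote on every polarized network, and compute this maximum for regular legislatures with strong party motives.

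\bigskip\hrule

\section*{1. Introduction}

Theories of lobbying usually give the interest group something that legislators want, either money or knowledge about policy. When legislators care about each other's votes, there is a third thing they want: to know how their colleagues will vote. A lobbyist who visits every office is well placed to tell them. Moreover, if legislators act on what they hear, the lobbyist does not have to discover this information. Her own advice creates it.

Das Chaudhury, Leister and Rai (2023), henceforth DLR, ask when polarization works in favor of an interest group. Their group announces payments publicly. Their legislators like to vote with connected colleagues and, under affective polarization, against members of the other party. DLR show that the answer turns on which party is more influential in the network. They leave three matters open. First, they bound animosity by a quantity that vanishes as the parties grow. Second, their group counts expected votes rather than asking whether the bill passes. Third, they observe that affective polarization has been absent from models in which lobbying works through communication. We take up these matters together.

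We keep the legislators of DLR, allow them any personal stakes in the bill, and remove the bound on animosity. The group may send each legislator a private message. It knows nothing about the bill that legislators do not know, and it does not observe their preference shocks. As is usual in information design, we consider the equilibrium the group prefers. If all ties are friendly, such messages are worthless. Hostile ties change this.

Our main result is a two-thirds law (Proposition 4). Take any directed and weighted network that is friendly within parties and hostile across them. Suppose each legislator's stake and shock together never exceed a fraction $\xi<1$ of the total weight of her ties. Then the group can obtain
\[
\max\Big\{\text{seats of the larger party},\ \Big\lfloor \frac{2n}{3+\xi}\Big\rfloor\Big\}
\]
votes with probability one and at no cost. This holds even if every legislator dislikes the bill. The group needs to know only party labels and the bound $\xi$, and it needs no commitment power if it cares only about passage. For every $\xi$ and every division of seats, there is a legislature in which one more vote cannot be secured. With $\xi=1/3$, the guarantee is at least sixty votes in a chamber of one hundred.

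The scheme is simple. The group picks a party at random, advises some randomly chosen members of it to oppose the bill, and advises everyone else to support it. A supporter does not learn which party was picked. Supporters in \emph{both} parties therefore expect most of the other party to vote against the bill, and this is their reason to vote for it.

The hypothesis describes bills on which party rivalry matters more than substance, a kind of conflict documented by Lee (2009). It holds automatically in the model of DLR when both parties become large and the other parameters are fixed. If, in addition, each legislator is connected to a vanishing share of her party, we obtain matching upper bounds (Proposition 5). Public messages and public payments, from any budget of smaller order than $n^2$, yield only the larger party's seat share. Private talk yields the greater of that share and two-thirds. Secret payments from the same budget and knowledge of all the shocks add nothing in the limit.

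Three further results describe the value of talk in terms of expected votes. First, in the affective model of DLR, private talk has value for some bills if and only if normalized animosity times the influence of the \emph{less} influential party exceeds one (Proposition 1). Second, on every polarized network and for all parameter values, the voting probabilities produced by any scheme can be produced by one ordered signal with at most $2n+1$ values, censored at both ends for each legislator (Proposition 2). Third, for regular networks with strong party motives, the group's value has a closed form (Proposition 3). Where talk has value in this last case, ideological polarization helps the group only if the party \emph{opposed} to it is the larger or the more cohesive one. The direction found by DLR under weak animosity is thus reversed.

\head{Related literature.} The model of socially connected legislators is due to Battaglini and Patacchini (2018), and its polarized version to DLR. Work on persuading voting bodies includes Caillaud and Tirole (2007), Alonso and C\^amara (2016), Schnakenberg (2017), Arieli and Babichenko (2019), Chan et al.\ (2019), Awad (2020), and Heese and Lauermann (2024). Closest to our main construction is Salcedo (2019). His informed sender wins an election with certainty by addressing a randomly chosen part of the electorate, and she is credible because she always wins. We use both ideas. In all these persuasion models, messages concern an exogenous payoff-relevant state. Here there is no such state. Each party's vote plays that role for the other party, so the group must generate the uncertainty that it exploits.

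Our solution concept is correlated equilibrium (Aumann, 1974). With one legislator per party, the game is essentially Chicken, and the three-outcome lottery that we use in Propositions 1 and 3 is the familiar device for that game. The fraction two-thirds already appears there as an average. What we add is that it can be had with certainty, for any division of seats and on every polarized network, together with the exact correction for non-social motives. Ashlagi et al.\ (2008) and Rudov et al.\ (2026) study the gains from correlation in general games.

After relabeling the actions of one party, our game has strategic complements, and we use the bounds of Milgrom and Roberts (1990). Candogan (2022) and Morris et al.\ (2024) study information design in such games when the designer wants all actions to be high. Our group wants them high in one party and low in the other, which is why pure correlation is useful. Censoring both ends of a signal appears with one receiver in Kolotilin (2018), and the integral representation in our proof is in the spirit of Gentzkow and Kamenica (2016). The new difficulty is that each legislator's response is part of the state faced by the others. Finally, our use of promises that are never paid is taken from Monderer and Tennenholtz (2004); see also Dal B\'o (2007).

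\section*{2. Model}

There are $n$ legislators, divided into parties $F$ and $A$ with $n_F\ge1$ and $n_A\ge1$ members. We write $P'$ for the party other than $P$, and $\bar n=\max\{n_F,n_A\}$. Legislators vote simultaneously for the bill (policy $f$) or against it (policy $a$). Let $v_i=1$ if legislator $i$ votes for $f$, and $v_i=0$ otherwise.

\subsection*{2.1. Objective of legislators}

The gain to legislator $i$ from voting for $f$ rather than $a$ is $D_i(\mathbf v)+\epsilon_i$, where
\begin{equation}
D_i(\mathbf v)=h_i+\sum_{j\ne i}w_{ij}(2v_j-1).
\end{equation}
The commonly known \emph{stake} $h_i$ collects ideology, the appeal of the bill, and any publicly promised payment. The private shocks $\epsilon_i$ are independent and uniform on $[-\eta,\eta]$, with density $\theta=1/(2\eta)$. The \emph{ties} $w_{ij}$ need not be symmetric. We call the legislature \emph{polarized} if $w_{ij}\ge0$ within parties and $w_{ij}\le0$ across parties. This is structural balance in the sense of Cartwright and Harary (1956).

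The leading case is the \emph{affective model} of DLR (Section 4). There $w_{ij}=\delta g_{ij}$ within a party, with $\delta>0$ and $g_{ij}\in[0,1]$, and $w_{ij}=-\alpha<0$ across parties. The matrix $\mathbb G_P=[g_{ij}]_{i,j\in P}$, which has zero diagonal, is the network of party $P$, and $\alpha$ measures affective polarization. DLR take $h_i=u(m_i)+\sigma$ in party $F$ and $h_i=u(m_i)-\sigma$ in party $A$, where $m_i$ is a payment for voting $f$ and $\sigma$ measures ideological polarization. We allow arbitrary stakes.

\subsection*{2.2. Objective of the interest group}

The group favors $f$. A \emph{scheme} is a random vector of messages $\mathbf s=(s_1,\dots,s_n)$ that takes finitely many values and is independent of the shocks. Legislator $i$ knows the distribution of $\mathbf s$ and observes $s_i$ and $\epsilon_i$. Let $q_i=q_i(s_i)$ be her probability of voting for $f$ given her message. Writing $[x]_0^1=\min\{1,\max\{0,x\}\}$, the profile $\mathbf q$ is an \emph{equilibrium} if
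\begin{equation}\label{eq}
q_i=\Big[\tfrac12+\theta\,\E\big(D_i(\mathbf q)\mid s_i\big)\Big]_0^1\qquad\text{for every } i.
\end{equation}
We do not require voting probabilities to be interior.

An equilibrium with constant messages is \emph{silent}. Silent equilibria exist by Brouwer's theorem and form a compact set. Let $\Qpub$ be the largest expected number of votes for $f$ among them. A public message can only select a silent equilibrium, so $\Qpub$ is also the value of public talk. Let $\Qpriv$ be the supremum of $\sum_i\E q_i$ over all schemes and their equilibria.

We say that a quota $k$ is \emph{secured} if, in some equilibrium of some scheme, at least $k$ legislators vote for $f$ with probability one. A group that cares only about reaching the quota then wins after every profile of messages that it sends. It has no reason to depart from the scheme, so no commitment is needed.

\section*{3. Equilibrium and comparative statics}

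We first ask when privacy matters. In the affective model, put $\beta=2\theta\delta$ and $\tilde\alpha=2\theta\alpha$. If the spectral radius of $\beta\mathbb G_P$ is below one, the \emph{influence} of party $P$ is
\[
I_P=\mathbf 1^\top(\mathbb I-\beta\mathbb G_P)^{-1}\mathbf 1\ \ge\ n_P .
\]
This is the unmodified influence $I^0_P$ of DLR.

\head{Proposition 1.} \textit{Consider the affective model, with any party networks such that both matrices $\beta\mathbb G_P$ have spectral radius below one.}

\noindent{\bf (a)} \textit{If $\tilde\alpha\min\{I_F,I_A\}\le1$, then $\Qpriv=\Qpub$ for every vector of stakes.}

\noindent{\bf (b)} \textit{If $\tilde\alpha\min\{I_F,I_A\}>1$, then $\Qpriv>\Qpub$ on a nonempty open set of stakes.}

\pf In the Appendix. \done

The number $\tilde\alpha I_P$ is the largest number of expected votes that party $P$ adds in reaction to one vote lost in the other party. Talk can pay exactly when this reaction is more than one-for-one in both directions. DLR assume $\tilde\alpha\max\{I_F,I_A\}<1$, so their group loses nothing by being unable to talk. On the other hand, part (b) applies as soon as both parties have more than $\eta/\alpha$ members.

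\subsection*{3.1. The form of optimal messages}

A scheme could in principle create complicated beliefs about beliefs. The next result shows that this never helps to raise the expected vote. Call a vote \emph{loyal} if it is for $f$ in party $F$ or for $a$ in party $A$. In a \emph{ladder}, the group draws one rung from a finite ordered set. For each legislator, the rungs are divided into a low, a middle and a high interval, any of which may be empty. On a low rung she hears only ``low'' and is surely disloyal. On a high rung she hears only ``high'' and is surely loyal. On a middle rung she is told the rung.

\head{Proposition 2.} \textit{In any polarized legislature, the voting probabilities $(\E q_1,\dots,\E q_n)$ of any equilibrium of any scheme are also those of an equilibrium of a ladder with at most $2n+1$ rungs. The set of attainable vectors is a polytope, and $\Qpriv$ is attained.}

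\medskip\noindent{\bf Proof outline.} Rearranging all probabilities of loyalty so that they rise together destroys equilibrium but preserves a family of integral inequalities. Among the profiles with the given means that satisfy these inequalities, we choose a most dispersed one. Maximality forces the inequalities to bind wherever a legislator is undecided, and this restores equilibrium. The full proof is in the Appendix. \done

A rung can be read as the degree to which the vote will follow the usual party lines. The group collects bipartisan support on rungs that are high for members of $F$ and low for members of $A$.

\subsection*{3.2. Ideological and affective polarization}

Call a legislature in the affective model \emph{regular} if all members of party $P$ have the same stake $h_P$, and all rows and columns of $\delta\mathbb G_P$ have the same sum $c_P$. We refer to $c_P$ as the \emph{cohesion} of the party.

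\head{[Assumption 1]} For each party $P$,
\[
|h_P|+\eta<\alpha n_{P'}+c_P\qquad\text{and}\qquad h_P+c_P-\alpha n_{P'}<\eta .
\]
This is what we mean by strong party motives. The first inequality makes both party-line votes equilibria. The second says that a legislator is not sure to join an otherwise unanimous vote for $f$. Define
\begin{equation}\label{K}
r_P=\frac12+\frac{\eta-c_P-h_P}{2\alpha n_{P'}},\qquad
K=\frac{n_F(1-r_A)+n_A(1-r_F)}{1-r_Fr_A}.
\end{equation}
Assumption 1 gives $0<r_P<1$. A legislator whose own party supports the bill is sure to support it if she expects a share $r_P$ of the other party to oppose it.

\head{Proposition 3.} \textit{Consider a regular legislature satisfying Assumption 1.}

\noindent{\bf (a)} \textit{$\Qpriv=\max\{\bar n,K\}$. Moreover, $\Qpriv>\Qpub$ if and only if $K>\bar n$.}

\noindent{\bf (b)} \textit{If $c_F=c_A=0$, then every integer quota $k\le\Qpriv$ is secured.}

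\pf In the Appendix. \done

\noindent{\bf Corollary 1.} \textit{In the setting of Proposition 3, let $h_F=b+\sigma$ and $h_A=b-\sigma$, and suppose $K>\bar n$.}

\noindent{\bf (a)} \textit{The derivative $\partial\Qpriv/\partial\sigma$ has the sign of $\alpha(n_A-n_F)+(c_A-c_F)-2\sigma$.}

\noindent{\bf (b)} \textit{The derivative $\partial\Qpriv/\partial\alpha$ is positive if $h_P+c_P<\eta$ in both parties, and negative if $h_P+c_P>\eta$ in both.}

\pf Put $R_P=2\alpha n_{P'}r_P=\alpha n_{P'}+\eta-c_P-h_P$. Then
\[
K=\frac{n-(R_F+R_A)/(2\alpha)}{1-R_FR_A/(4\alpha^2n_Fn_A)} .
\]
The numerator is positive and does not depend on $\sigma$, while $\partial(R_FR_A)/\partial\sigma=R_F-R_A$. This gives (a). For (b), note that
\[
K-n_F=\frac{(1-r_F)(n_A-r_An_F)}{1-r_Fr_A},\qquad
\frac{\partial K}{\partial r_F}=-\frac{(1-r_A)(n_A-r_An_F)}{(1-r_Fr_A)^2}.
\]
Hence $K>n_F$ implies $\partial K/\partial r_F<0$, and symmetrically for $r_A$. The claim follows from (\ref{K}). \done

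With weak animosity and public payments, DLR find that ideological polarization helps the group when its own party is the more influential one. In Corollary 1, if its own party is at least as large and as cohesive as the other, raising any $\sigma>0$ hurts the group. A group that relies on talk needs support from both parties, and it does best when their reluctance, measured by $R_P$, is equal. Part (b) says that animosity helps bills which neither party would be sure to support in its absence.

\head{Example 1.} Let $n_F=40$, $n_A=60$, $c_F=c_A=0$, $\alpha=\eta=b=1$, and $0\le\sigma<40$. Then
\[
\Qpriv=\frac{50}{1-(60-\sigma)(40+\sigma)/9600}.
\]
The group secures $66$ votes at $\sigma=0$, $67$ votes at $\sigma=10$, and $64$ votes at $\sigma=30$. Moderate ideological polarization helps it although its party is the less influential one.

\section*{4. Supermajorities}

We now drop regularity and ask how many votes can be had with certainty. Let $W_i=\sum_{j\ne i}|w_{ij}|$ be the total weight of the ties of legislator $i$, and fix $\xi\in(0,1)$.

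\head{[Assumption 2]} For every legislator $i$, $\ |h_i|+\eta\le\xi W_i$.

\head{Proposition 4.} \textit{Fix $n_F$, $n_A$ and $\xi\in(0,1)$, and let}
\[
k=\max\Big\{\bar n,\ \Big\lfloor\frac{2n}{3+\xi}\Big\rfloor\Big\}.
\]
\noindent{\bf (a)} \textit{There is a scheme of voting recommendations, depending only on party labels and $\xi$, that always recommends $f$ to exactly $k$ legislators. Following the recommendations is an equilibrium in every polarized legislature satisfying Assumption 2.}

\noindent{\bf (b)} \textit{There is a legislature in the affective model, satisfying Assumption 2, in which $\Qpub=\bar n$ and $\Qpriv<k+1$. In particular, the quota $k+1$ is not secured there.}

\pf (a) Put $r=(1+\xi)/2$, and let $\mathbf v$ be the recommended profile. Say that the tie from $i$ to $j$ is \emph{satisfied} if they are in the same party and $v_i=v_j$, or in different parties and $v_i\ne v_j$. It suffices to find a scheme in which, given either recommendation to $i$, each of her ties is satisfied with probability at least $r$. Indeed, in such a scheme
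\begin{equation}\label{obey}
(2v_i-1)\,\E\big(D_i(\mathbf v)\mid v_i\big)\ \ge\ (2r-1)W_i-|h_i|\ \ge\ \eta,
\end{equation}
so following the recommendation is optimal for every shock.

If $k=\bar n$, recommend $f$ to a largest party and $a$ to the other. All ties are then satisfied.

Suppose $k>\bar n$ and put $d=n-k$. Since $k\le n/(1+r)$, we have
\[
rk\le d<n_P<k\qquad\text{for both parties } P.
\]
Select party $P$ with probability $n_P/n$, and then select $d$ of its members uniformly at random. These legislators are told to dissent, that is, to vote for $a$. All others are told to support the bill. Every legislator dissents with probability $d/n$ and supports with probability $k/n$.

If $i$ and $j$ are in different parties, they never both dissent. Therefore
\[
\Pr(v_j=1\mid v_i=0)=1,\qquad \Pr(v_j=0\mid v_i=1)=\frac{d/n}{k/n}\ge r .
\]
Now let both belong to party $P$. From $d\ge r(n_P+1)$ and $r\ge1-r$ we get $n_P-d\le(1-r)(n_P-1)$. Therefore
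\begin{align*}
\Pr(v_j=1\mid v_i=0)&=\frac{n_P-d}{n_P-1}\le1-r,\\
\Pr(v_j=0\mid v_i=1)&=\frac dk\cdot\frac{n_P-d}{n_P-1}\le1-r .
\end{align*}
Each tie is thus satisfied with conditional probability at least $r$.

(b) Take empty party networks, choose $\alpha$ with $\xi\alpha\min\{n_F,n_A\}\ge2\eta$, and set $h_P=\eta-\xi\alpha n_{P'}\le-\eta$. Assumption 2 holds with equality, Assumption 1 holds, and $r_F=r_A=r$. Proposition 3 gives $\Qpriv=\max\{\bar n,n/(1+r)\}<k+1$.

Since $h_P\le-\eta$, a legislator in a silent equilibrium votes for $f$ with positive probability only if the expected share of the other party voting for $f$ is below one-half. So either one party gives no support, or both give less than half. As both party-line votes are equilibria, $\Qpub=\bar n$. \done

The scheme works one tie at a time, which is why the group need not know the network. It also survives a concern for the outcome. If the quota is at most $k-1$, nobody is ever pivotal, so adding any utility from the passage or failure of the bill leaves the equilibrium intact.

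\head{Example 2.} Consider a chamber divided $53$ to $47$, with $\xi=1/3$. With probability $0.53$ the group tells $40$ random members of the majority to oppose the bill. Otherwise it tells $40$ random members of the minority to do so. The bill always receives $60$ votes, and everyone knows this. Yet each supporter correctly assigns probability $2/3$ to a vote against the bill by any given member of the other party.

\medskip
Messages can always be ignored, so the equilibrium of Proposition 4 is not the only one. A group that can make large credible promises can remove the others by the method of Monderer and Tennenholtz (2004).

\head{Corollary 2.} \textit{In the setting of Proposition 4(a), suppose the group promises each legislator $i$ a payment worth $2W_i$ in utility if she follows her recommendation and some other legislator does not. Then following is strictly dominant whenever $|\epsilon_i|<\eta$. In every equilibrium, with probability one, the bill receives $k$ votes and nothing is paid.}

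\pf Deviations by others change $D_i$ by at most $2W_i$, and any such deviation triggers the payment. Her expected gain from following is therefore at least what it would be if all others followed. By (\ref{obey}), this is at least $\eta-|\epsilon_i|$. \done

These promises go beyond the contracts in DLR, since they depend on other votes and may reward a vote for $a$. They do not replace privacy. A payment that is never made in equilibrium can only make deviations more attractive, so it cannot create an equilibrium outcome that was unavailable without it.

\subsection*{4.1. Large legislatures}

Finally, we compare talk with money. Consider a sequence of legislatures in the affective model with $n\to\infty$ and with $\alpha$, $\delta$ and $\theta$ fixed. The group may promise payments $m_i\ge0$ for voting $f$, subject to $\sum_im_i\le M$. A payment adds $u(m_i)$ to the stake, where $u$ is a fixed increasing and concave function with $u(0)=0$.

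\head{[Assumption 3]} $\bar n/n\to\lambda<1$, $\ \max_i|h_i|=o(n)$, $\ \max_i\sum_jg_{ij}=o(n)$, and $M=o(n^2)$.

\medskip
A \emph{public policy} consists of payments and messages that everyone observes and that are independent of the shocks. An \emph{unrestricted policy} may use random secret payments and private messages, and both may depend on all the shocks.

\head{Proposition 5.} \textit{Suppose Assumption 3 holds, and let $\kappa^*=\max\{\lambda,2/3\}$.}

\noindent{\bf (a)} \textit{Private talk without payments secures $\kappa^*n-o(n)$ votes.}

\noindent{\bf (b)} \textit{No equilibrium of an unrestricted policy yields more than $\kappa^*n+o(n)$ expected votes.}

\noindent{\bf (c)} \textit{No equilibrium of a public policy yields more than $\lambda n+o(n)$ expected votes. Under such policies, the probability of reaching any fixed vote share above $\lambda$ tends to zero.}

\noindent{\bf (d)} \textit{If $n_F=n_A$ and $\kappa\in(2/3,1]$, the highest probability with which a committed group can obtain at least $\kappa n$ votes tends to $1/(6\kappa-3)$. This is so under private talk alone and under unrestricted policies.}

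\pf In the Appendix. \done

Consider a fixed quota strictly between the majority party's seat share and two-thirds. In a large legislature satisfying Assumption 3, it stops a group that lobbies in public, even one whose budget per legislator grows without bound. It offers no protection against a group that has no budget but can speak privately. A quota above both shares prevents certain passage. Even unanimity, however, is reached with probability close to one-third in an evenly divided chamber.

\section*{5. Conclusion}

Animosity between parties gives an interest group a resource that it does not have to pay for. A legislator who wants to differ from her opponents will support a bill if she thinks they are likely to reject it, and private messages can create this belief in both parties at once. When social motives dominate, the resulting coalition can be close to two-thirds of the chamber on any polarized network.

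The analysis has limits. Without the promises of Corollary 2, it concerns the equilibrium that the group prefers. The scheme that guarantees a supermajority requires that members of a party do not pool their messages, although the schemes in Propositions 1(b) and 3(a) need secrecy only between parties. Propositions 1--3 use the uniform distribution of shocks, whereas the proofs of Propositions 4(a) and 5 use only that shocks are bounded and independent. We have found the best guarantee across networks, but not the largest secured quota on each given network. That question, and competition between groups that can all talk, remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alonso, R., and C\^amara, O. (2016). Persuading voters. \textit{American Economic Review}, 106.

Arieli, I., and Babichenko, Y. (2019). Private Bayesian persuasion. \textit{Journal of Economic Theory}, 182.

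Ashlagi, I., Monderer, D., and Tennenholtz, M. (2008). On the value of correlation. \textit{Journal of Artificial Intelligence Research}, 33.

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. \textit{Journal of Mathematical Economics}, 1.

Awad, E. (2020). Persuasive lobbying with allied legislators. \textit{American Journal of Political Science}, 64.

Battaglini, M., and Patacchini, E. (2018). Influencing connected legislators. \textit{Journal of Political Economy}, 126.

Caillaud, B., and Tirole, J. (2007). Consensus building: How to persuade a group. \textit{American Economic Review}, 97.

Candogan, O. (2022). Persuasion in networks: Public signals and cores. \textit{Operations Research}, 70.

Cartwright, D., and Harary, F. (1956). Structural balance: A generalization of Heider's theory. \textit{Psychological Review}, 63.

Chan, J., Gupta, S., Li, F., and Wang, Y. (2019). Pivotal persuasion. \textit{Journal of Economic Theory}, 180.

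Dal B\'o, E. (2007). Bribing votes. \textit{American Journal of Political Science}, 51.

Das Chaudhury, R., Leister, C. M., and Rai, B. (2023). Influencing a polarized and connected legislature. \textit{Games and Economic Behavior}, 142. arXiv:2205.07486.

Gentzkow, M., and Kamenica, E. (2016). A Rothschild--Stiglitz approach to Bayesian persuasion. \textit{American Economic Review}, 106.

Heese, C., and Lauermann, S. (2024). Persuasion and information aggregation in elections. CRC TR 224 Discussion Paper 128.

Kolotilin, A. (2018). Optimal information disclosure: A linear programming approach. \textit{Theoretical Economics}, 13.

Lee, F. E. (2009). \textit{Beyond Ideology}. University of Chicago Press.

Milgrom, P., and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \textit{Econometrica}, 58.

Monderer, D., and Tennenholtz, M. (2004). K-implementation. \textit{Journal of Artificial Intelligence Research}, 21.

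Morris, S., Oyama, D., and Takahashi, S. (2024). Implementation via information design in binary-action supermodular games. \textit{Econometrica}, 92.

Rudov, K., Sandomirskiy, F., and Yariv, L. (2026). Extreme equilibria: The benefits of correlation. arXiv:2604.27258.

Salcedo, B. (2019). Persuading part of an audience. arXiv:1903.00129.

Schnakenberg, K. E. (2017). Informational lobbying and legislative voting. \textit{American Journal of Political Science}, 61.

\endgroup

\newpage
\begin{center}{\large\bf APPENDIX}\end{center}

\head{Loyalty}

\noindent Let $z_i=q_i$ for $i\in F$ and $z_i=1-q_i$ for $i\in A$. In a polarized legislature, equation (\ref{eq}) becomes
\begin{equation}\label{loy}
z_i=\big[\E(H_i(\mathbf z)\mid s_i)\big]_0^1,\qquad H_i(\mathbf z)=\tau_i+\sum_{j\ne i}\gamma_{ij}z_j .
\end{equation}
Here $\gamma_{ij}=2\theta|w_{ij}|\ge0$ and $\tau_i=\frac12-\theta W_i\pm\theta h_i$, with the plus sign in party $F$.

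\head{Proof of Proposition 1}

\noindent (a) Stakes are arbitrary, so we may name the parties such that $\tilde\alpha I_F\le1$. Iterate the continuous increasing map $\mathbf z\mapsto([H_i(\mathbf z)]_0^1)_i$ from $\mathbf 0$. The iterates increase to a silent equilibrium $\underline{\mathbf z}$. By induction and (\ref{loy}), any equilibrium $\mathbf z$ of any scheme lies above every iterate after every profile of messages. Hence $\mathbf z\ge\underline{\mathbf z}$.

Put $x_i=\E z_i-\underline z_i\ge0$. Truncation is increasing and $1$-Lipschitz, so for $i\in F$,
\[
x_i\le\beta\sum_{j\in F}g_{ij}x_j+\tilde\alpha\sum_{j\in A}x_j .
\]
The matrix $(\mathbb I-\beta\mathbb G_F)^{-1}$ is nonnegative. It follows that
\[
\sum_{i\in F}x_i\le\tilde\alpha I_F\sum_{j\in A}x_j\le\sum_{j\in A}x_j .
\]
The expected vote under $\mathbf z$ minus that under $\underline{\mathbf z}$ is $\sum_Fx_i-\sum_Ax_j\le0$.

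\medskip\noindent (b) We work with the probabilities of dissent $o_i=1-q_i$ and their party totals $O_P$. Given $e>0$, choose the stakes so that $\frac12-\theta D_i(\mathbf 1)=\tilde\alpha e$ for every $i$. For $i\in P$, equation (\ref{eq}) then reads
\begin{equation}\label{dis}
o_i=\Big[\E\Big(\tilde\alpha(e-O_{P'})+\beta\sum_{j\in P}g_{ij}o_j\ \Big|\ s_i\Big)\Big]_0^1 .
\end{equation}

\noindent\textit{Step 1: the choice of $e$.} For real $x$, let $\mathbf o^P(x)$ solve $\mathbf o=[\tilde\alpha x\mathbf 1+\beta\mathbb G_P\mathbf o]_0^1$. The right side is a contraction in the maximum norm weighted by $(\mathbb I-\beta\mathbb G_P)^{-1}\mathbf 1$. So the solution is unique and depends continuously on the constant terms. Let $\Psi_P(x)$ be the sum of its entries.

We have $\Psi_P(x)=0$ for $x\le0$. For $x\ge0$, the solution is the limit from $\mathbf 0$ of the iteration $\mathbf o\mapsto\min\{\mathbf 1,\tilde\alpha x\mathbf 1+\beta\mathbb G_P\mathbf o\}$. Every iterate is concave in $x$, so $\Psi_P$ is concave on $[0,\infty)$. It equals $\tilde\alpha I_Px$ on a maximal interval $[0,e_P]$, where $0<e_P<\infty$.

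Name the parties so that $e_F\le e_A$. Choose $e>e_F$ so close to $e_F$ that $\rho_P=\Psi_P(e)/e>1$ for both parties. Then $\Psi_P(x)\ge\rho_Px$ for all $x\le e$. Since $\Psi_F$ is not linear on $[0,e]$, we also have
\begin{equation}\label{strict}
\Psi_F(x)>\rho_Fx\qquad\text{for }0<x<e .
\end{equation}

\noindent\textit{Step 2: silent equilibria.} A silent equilibrium satisfies $O_P=\Psi_P(e-O_{P'})$, and hence
\begin{equation}\label{chords}
O_F+\rho_FO_A\ge\rho_Fe,\qquad O_A+\rho_AO_F\ge\rho_Ae .
\end{equation}
Both hold with equality only at the point
\[
O_P^*=t_P\rho_Pe,\qquad\text{where}\quad t_P=\frac{\rho_{P'}-1}{\rho_F\rho_A-1}.
\]
Add the inequalities in (\ref{chords}) with the positive weights $\rho_A-1$ and $\rho_F-1$. This gives $O_F+O_A\ge O_F^*+O_A^*$, with equality only at that point. As $0<O_A^*<e$, inequality (\ref{strict}) shows that no silent equilibrium has these totals. Therefore $\Qpub<n-O_F^*-O_A^*$.

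\medskip\noindent\textit{Step 3: a better scheme.} With probability $t_P$, tell all of party $P$ ``dissent'' and all of party $P'$ ``support.'' With the remaining probability, tell everyone ``support.'' This remainder is positive because $(\rho_F-1)(\rho_A-1)>0$. Let party $P$ play $\mathbf o^P(e)$ after ``dissent'' and $\mathbf 0$ after ``support.''

After ``dissent,'' its members know that $O_{P'}=0$, so (\ref{dis}) holds. After ``support,'' they expect no dissent in their own party. They expect $t_{P'}\rho_{P'}e/(1-t_P)=e$ dissenters in the other party, so (\ref{dis}) holds again. The expected vote is $n-O_F^*-O_A^*>\Qpub$.

To obtain an open set, raise $t_F$ and $t_A$ slightly. The comparison remains strict, and the argument of the truncation after ``support'' becomes strictly negative. Under a small change in stakes, the dissenting party's solution changes continuously, and supporters still choose $\mathbf 0$. Moreover, $\Qpub$ is upper semicontinuous in the stakes, since silent equilibria have a closed graph. The strict comparison therefore persists. \done

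\head{Proof of Proposition 2}

\noindent Fix an equilibrium $\hat{\mathbf z}$ of some scheme and put $p_i=\E\hat z_i$. Consider profiles of nondecreasing functions $z_i:[0,1]\to[0,1]$ with $\int_0^1z_i=p_i$, and abbreviate $H_i(\mathbf z(t))$ to $H_i(t)$. Let $\mathcal C$ be the set of such profiles for which each $i$ has cutoffs $\underline t_i\le\bar t_i$ in $[0,1]$ such that $z_i=0$ on $(0,\underline t_i)$, $z_i=1$ on $(\bar t_i,1)$, and
\begin{equation}\label{int}
\int_0^t(H_i-z_i)\ \le\ 0\ \le\ \int_t^1(H_i-z_i)\qquad\text{for all }t\in[\underline t_i,\bar t_i].
\end{equation}

\noindent\textit{Step 1: $\mathcal C$ is nonempty.} Let $z_j$ be the quantile function of $\hat z_j$ for each $j$. Take $\underline t_i=\Pr(\hat z_i=0)$ and $\bar t_i=\Pr(\hat z_i<1)$, and fix $t$ between them. Let $B$ be an event of probability $1-t$ on which $\hat z_i$ takes its highest values, with ties broken by an independent lottery. Up to null events, $\hat z_i>0$ on $B$ and $\hat z_i<1$ on $B^c$. By (\ref{loy}),
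\[
\E\big((H_i(\hat{\mathbf z})-\hat z_i)1_{B^c}\big)\ \le\ 0\ \le\ \E\big((H_i(\hat{\mathbf z})-\hat z_i)1_B\big).
\]
For every $j$ we have $\E(\hat z_j1_B)\le\int_t^1z_j$ and $\E(\hat z_j1_{B^c})\ge\int_0^tz_j$, with equality for $j=i$. Since $\gamma_{ij}\ge0$, condition (\ref{int}) follows.

\medskip\noindent\textit{Step 2: a most dispersed profile.} By Helly's selection theorem, every sequence in $\mathcal C$ has a subsequence along which the functions converge pointwise and the cutoffs converge. Condition (\ref{int}) passes to the limit by bounded convergence. Thus some $\mathbf z\in\mathcal C$ maximizes $\sum_i\int_0^1Z_i(t)\,dt$, where $Z_i(t)=\int_t^1z_i$. Shrinking the intervals $[\underline t_i,\bar t_i]$ if necessary, we may assume that $0<z_i<1$ on $(\underline t_i,\bar t_i)$. We claim that
\begin{equation}\label{bind}
z_i=H_i\qquad\text{almost everywhere on }(\underline t_i,\bar t_i).
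\end{equation}

The number $e_i=\int_0^1(H_i-z_i)$ depends only on the fixed means. Condition (\ref{int}) is equivalent to $Z_i\le S_i$ on $[\underline t_i,\bar t_i]$, where
\[
S_i(t)=\tau_i(1-t)+\sum_{j\ne i}\gamma_{ij}Z_j(t)-\max\{e_i,0\}.
\]
Each $Z_j$ is concave, so $S_i$ is concave. Fix $i$ with $\underline t_i<\bar t_i$ and define
\[
\tilde Z_i(t)=\begin{cases}
p_i & \text{if } t<\underline t_i,\\
\min\{p_i,\ 1-t,\ S_i(t)\} & \text{if } \underline t_i\le t\le\bar t_i,\\
1-t & \text{if } t>\bar t_i.
\end{cases}
\]
Then $\tilde Z_i\ge Z_i$. In particular $\tilde Z_i(\underline t_i)=p_i$ and $\tilde Z_i(\bar t_i)=1-\bar t_i$, so $\tilde Z_i$ is continuous. On the middle interval it is concave. It is at most $p_i$, with equality at the left end, so its slopes there are at most $0$. It is at most $1-t$, with equality at the right end, so its slopes there are at least $-1$. Hence $\tilde Z_i$ is concave on $[0,1]$, and $\tilde z_i=-\tilde Z_i'$ is a nondecreasing function with values in $[0,1]$ and mean $p_i$.

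Replace $z_i$ by $\tilde z_i$ and keep all cutoffs. The function $S_i$ is unchanged, so the condition for $i$ holds by construction. Every other $S_j$ weakly increases, so the conditions for the other legislators also hold. The new profile is therefore in $\mathcal C$, and maximality gives $\tilde Z_i=Z_i$. On $(\underline t_i,\bar t_i)$ we have $Z_i(t)<\min\{p_i,1-t\}$, because $0<z_i<1$ there. Thus $Z_i=S_i$ on this interval. Differentiating gives (\ref{bind}).

\medskip\noindent\textit{Step 3: the ladder.} The cutoffs divide $[0,1]$ into at most $2n+1$ intervals. These are the rungs, and their lengths are their probabilities. Legislator $i$ hears ``low'' below $\underline t_i$, ``high'' above $\bar t_i$, and the rung otherwise. On each rung, let her be loyal with probability equal to the average of $z_i$ over that rung. This probability depends only on her message and has mean $p_i$.

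Since $H_i$ is affine, averaging (\ref{bind}) gives (\ref{loy}) on her middle rungs. Condition (\ref{int}) at $\underline t_i$ says that the expectation of $H_i$ after ``low'' is at most $0$. At $\bar t_i$, it says that the expectation after ``high'' is at least $1$. So (\ref{loy}) holds after every message.

Finally, there are finitely many ways to assign low, middle and high intervals among $2n+1$ rungs. For each assignment, the equilibrium conditions are linear equations and weak inequalities in the rung probabilities $\pi_\ell$ and the products $\pi_\ell z_{i\ell}\in[0,\pi_\ell]$. The attainable set is thus a finite union of polytopes. It is convex, since the group can choose between schemes by a public lottery. It is therefore a polytope. \done

\head{Proof of Proposition 3}

\noindent (a) Fix an equilibrium, and let $x$ and $y$ be the expected shares of $F$ and $A$ that vote for $f$. For $i\in F$, put $B_i=\E(D_i(\mathbf q)\mid s_i)$ and $\underline B=h_F-c_F-\alpha n_A$. Then $B_i\ge\underline B$, and $\underline B<-\eta$ by Assumption 1. Consequently
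\begin{equation}\label{chord}
q_i=\big[\tfrac12+\theta B_i\big]_0^1\le\frac{B_i-\underline B}{\eta-\underline B},
\end{equation}
with equality only if $B_i\in\{\underline B,\eta\}$. Take expectations and average over $F$. Using the column sums of $\delta\mathbb G_F$, we get
\[
(\eta-h_F+c_F+\alpha n_A)\,x\le2c_Fx+2\alpha n_A(1-y).
\]
Together with the same argument for $A$, this gives
\[
r_Fx+y\le1,\qquad x+r_Ay\le1 .
\]
In the nonnegative quadrant, these inequalities define a polygon with vertices $(0,0)$, $(1,0)$, $(0,1)$ and
\[
(x^*,y^*)=\Big(\frac{1-r_A}{1-r_Fr_A},\ \frac{1-r_F}{1-r_Fr_A}\Big).
\]
Hence $n_Fx+n_Ay\le\max\{\bar n,K\}$.

The two party-line votes are silent equilibria. To attain $(x^*,y^*)$, tell only party $F$ to dissent with probability $1-x^*$, only party $A$ with probability $1-y^*$, and neither with probability $x^*+y^*-1=(1-r_F)x^*>0$. A dissenter in $F$ has $B_i=\underline B<-\eta$. A supporter in $F$ assigns probability $(1-y^*)/x^*=r_F$ to dissent by $A$, so $B_i=h_F+c_F+\alpha n_A(2r_F-1)=\eta$. Both follow their recommendations, and the same holds in $A$. This proves the formula for $\Qpriv$.

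If $K\le\bar n$, a party-line vote is optimal. If $K>\bar n$, any optimal equilibrium has $(x,y)=(x^*,y^*)$, and so has equality in (\ref{chord}). If it were silent, $y^*<1$ would rule out $B_i=\underline B$. Then $B_i=\eta$ for all $i\in F$, which contradicts $x^*<1$. Hence $\Qpub<K$.

\medskip\noindent (b) Quotas up to $\bar n$ are secured by a party-line vote. Let $\bar n<k\le K$ and $d=n-k$, so that $n-K\le d<\min\{n_F,n_A\}$. Select party $F$ with probability $n_F(1-x^*)/(n-K)$ and party $A$ with the complementary probability $n_A(1-y^*)/(n-K)$. Tell $d$ uniformly chosen members of the selected party to dissent, and everyone else to support.

Members of $F$ and $A$ dissent with probabilities at least $1-x^*$ and $1-y^*$, respectively. Members of different parties never both dissent. A supporter in $F$ therefore assigns probability at least $(1-y^*)/x^*=r_F$ to dissent by each member of $A$, and has $B_i\ge\eta$. A dissenter in $F$ has $B_i=\underline B<-\eta$. Party $A$ is symmetric, so exactly $k$ legislators vote for $f$. \done

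\head{Proof of Proposition 5}

\noindent (a) Since $W_i\ge\alpha(n-\bar n)$ and $\lambda<1$, Assumption 2 holds for large $n$ with $\xi\to0$. Apply Proposition 4(a).

\medskip\noindent (b) Let $X$ and $Y$ be the realized shares of $F$ and $A$ that vote for $f$, with means $x$ and $y$. A legislator can always vote for $a$, whatever she learns. In any equilibrium, therefore,
\[
\E\Big(v_i\big(D_i(\mathbf v)+\epsilon_i+u(m_i)\big)\Big)\ge0 .
\]
Sum this over each party. Concavity gives $u(m)\le u(1)(1+m)$, so $\sum_iu(m_i)=o(n^2)$. By Assumption 3, the terms from stakes, shocks and within-party ties also sum to $o(n^2)$. Dividing by $\alpha n_Fn_A$, we obtain
\begin{equation}\label{large}
\E\big(X(1-2Y)\big)\ge-o(1),\qquad \E\big(Y(1-2X)\big)\ge-o(1),
\end{equation}
uniformly over policies and equilibria. As $XY\ge X+Y-1$, it follows that $x+2y\le2+o(1)$ and $2x+y\le2+o(1)$. The limiting polygon has nonzero vertices $(1,0)$, $(0,1)$ and $(2/3,2/3)$, which gives the bound.

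\medskip\noindent (c) Condition on the public payments and messages. Votes are then independent, and (\ref{large}) applies conditionally. It becomes $x(1-2y)\ge-o(1)$ and $y(1-2x)\ge-o(1)$. Every limit point of such pairs has either $xy=0$ or $x,y\le1/2$. The conditional expected vote is therefore at most $\lambda n+o(n)$, uniformly. The conditional variance is at most $n/4$, so Chebyshev's inequality gives the second claim.

\medskip\noindent (d) Let $p$ be the probability of at least $\kappa n$ votes. By (\ref{large}), $\E(X+Y-4XY)\ge-o(1)$. The integrand never exceeds $1$. When the quota is reached, $X+Y\ge2\kappa$, and the integrand is at most $4-3(X+Y)\le4-6\kappa$. Hence $p(4-6\kappa)+1-p\ge-o(1)$, that is, $p\le1/(6\kappa-3)+o(1)$.

Conversely, fix $0<p<1/(6\kappa-3)$ and select a party by a fair coin. With probability $p$, tell $n-\lceil\kappa n\rceil$ uniformly chosen members of it to dissent. Otherwise tell all its members to dissent. Everyone else is told to support. Each legislator dissents with a probability $\pi$ that converges to $\frac12-p(\kappa-\frac12)>\frac13$.

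A supporter assigns probability $\pi/(1-\pi)$ to dissent by each opponent, and the limit of this probability exceeds $1/2$. A dissenter knows that all her opponents support. In both cases, animosity favors the recommendation by an amount of order $n$, while all other motives are $o(n)$. For large $n$ the recommendations are thus followed, and the quota is reached with probability $p$. \done

\end{document}
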